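# Doubly robust causal inference through one gradient bound: a short proof for penalized bias-reduced estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Shi, Zeng and Mukherjee (2024) estimate an average treatment effect (ATE) from a non-probability sample and a designed survey, fitting the nuisance models by a penalized bias-reduced estimating equation. Their main theorem states that the resulting doubly robust (DR) estimator is asymptotically normal if either the weighting models or the outcome models are correct. We give a short, self-contained proof, including the existence of the nuisance estimator. The estimating function is a rearranged gradient of the DR estimator, and it is of order $n^{-1/2}$ throughout a root-$n$ neighborhood of the limiting parameter. This one bound settles the equations for the zero coefficients and makes the DR estimator constant on the neighborhood up to $O_p(n^{-1})$. No preliminary consistency theorem, second derivative, or conditional variance decomposition is needed. We recover the stated variance under the sampling condition used in its original derivation, and we identify a correction that is needed when the two samples are forced to be disjoint.

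## 1 Introduction

Electronic health records contain treatments and outcomes for many patients, but those patients need not resemble the population of interest. A designed survey does represent that population, though it may record only covariates. A DR estimator combines the two sources through models for selection, treatment and outcome. Its consistency survives the failure of some of these models. Inference is harder, because the error in the fitted models then usually contributes to the limiting distribution.

Kim and Haziza (2014) and Vermeulen and Vansteelandt (2015) remove this contribution by choosing nuisance estimates at which the DR estimator has zero gradient. Avagyan and Vansteelandt (2022) add a LASSO penalty to that principle, and Yang et al. (2020) apply it after variable selection to estimate a population mean from two samples. Du et al. (2024) treat the ATE, using the penalized estimating equations of Johnson et al. (2008). Their Theorem 3, on asymptotic normality with a fixed number of covariates, is the subject of this paper.

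The original proof has four stages. A uniform convergence argument identifies the limits of the nuisance estimators. Expansions on both sides of each coordinate of a candidate solution give an oracle property. A second-order Taylor expansion removes the nuisance error. Finally, a conditional variance decomposition and a sum over pairs of units give the variance. A later version (Du et al., 2026) lets the dimension grow, for linear and logistic models under different assumptions. It relies on the general theory of Gauss and Nagler (2026) and follows the Taylor argument of Avagyan and Vansteelandt (2022).

These Taylor arguments control the gradient at the fitted parameter, which leaves a remainder to be bounded separately. We control the gradient on a whole ball, where the bound is immediate from the assumptions. The bound shows that the correctly specified models have the right limits, that the penalty dominates at the zero coefficients, and that all points of the ball give the same ATE estimate to first order.

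The individual tools are classical. Finding roots of estimating equations by Brouwer's theorem goes back to Aitchison and Silvey (1958); see Johnson et al. (2008) for penalized equations. The comparison of the score with the penalty is that of Fan and Li (2001), and mean value arguments are standard for two-step estimators (Newey and McFadden, 1994). No result of these papers is used below. Beyond calculus and elementary probability, we need only the classical central limit theorem and Brouwer's theorem: *a continuous map of a closed Euclidean ball into itself has a fixed point.*

Our contribution has two parts. Firstly, we reduce the proof to one bound and a few lines of consequences, and we obtain the conclusion for every root-$n$-consistent nuisance estimator, sparse or not. Secondly, we resolve a conflict in the original formulation. Du et al. (2024) describe the samples as non-overlapping, but compute the variance as if they were drawn independently given the covariates. Our proof covers both designs.

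Section 2 describes the estimator. Section 3 states the existence result, whose short proof is in Section S1, and proves the main theorem. Section 4 shows by example that the variance correction for disjoint samples cannot be omitted. Section 5 concludes.

## 2 Setting and method

Let $X\in\mathbb R^d$ be the covariates, $T$ a binary treatment, and $Y$ the outcome. Let $I_A$ and $I_B$ indicate membership in the probability sample $A$ and the non-probability sample $B$. Sample $A$ records $X$ and the weight $d_A=1/P(I_A=1\mid X)$, and sample $B$ records $(X,T,Y)$. The potential outcomes $Y(1),Y(0)$ are integrable, and the target is $\theta_0=E\{Y(1)-Y(0)\}$.

The population consists of $N$ independent copies of $Z=(X,T,Y,I_A,I_B)$, whose law is fixed. All limits are taken as $N\to\infty$, in probability where the quantities are random. The total sample size $n=n_A+n_B$ satisfies
$$
n/N\to f:=P(I_A=1)+P(I_B=1)>0 .
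$$

### 2.1 Identification

**Assumption 1.** For $t=0,1$:

(a) $Y=Y(t)$ on $\{T=t\}$;

(b) $Y(t)\perp T\mid X,I_B=1$ and $Y(t)\perp I_B\mid X$;

(c) $p_t(X):=P(I_B=1,T=t\mid X)>0$.

It follows that
$$
m_t(X):=E(Y\mid X,T=t,I_B=1)=E\{Y(t)\mid X\},
$$
so $\theta_0=E(m_1-m_0)$.

### 2.2 The DR estimator

The weighting models are $\pi_B(X;\alpha)$ for $P(I_B=1\mid X)$ and $\pi_T(X;\tau)$ for $P(T=1\mid X,I_B=1)$, both with values in $(0,1)$. The outcome models are $g_1(X;\beta)$ for $m_1$ and $g_0(X;\gamma)$ for $m_0$. Each model is continuously differentiable in its parameter, which lies in $\mathbb R^d$.

Write $\eta=(\alpha,\tau)$, $\mu=(\beta,\gamma)$ and $\omega=(\eta,\mu)$. With $w_1=\pi_B\pi_T$ and $w_0=\pi_B(1-\pi_T)$, put
$$
\Delta=g_1-g_0,\qquad R=\frac{I_BT}{w_1}(Y-g_1)-\frac{I_B(1-T)}{w_0}(Y-g_0).
$$
As a function of the nuisance parameter, the DR estimator is
$$
\hat\theta_{\rm DR}(\omega)=\frac1N\sum_{i=1}^N\phi(Z_i;\omega),\qquad \phi=I_Ad_A\Delta+R .
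$$

### 2.3 Estimating nuisance parameters

The bias-reduced estimating function is the gradient of $\hat\theta_{\rm DR}$ with its two blocks exchanged:
$$
\overline U(\omega)=\begin{pmatrix}\partial_\mu\hat\theta_{\rm DR}(\omega)\\ \partial_\eta\hat\theta_{\rm DR}(\omega)\end{pmatrix},\qquad\text{so that}\qquad \|\overline U(\omega)\|=\|\nabla\hat\theta_{\rm DR}(\omega)\|. \tag{1}
$$

**Assumption 2.** If the weighting models are correct, with true value $\eta_0$, then $E\,\partial_\mu\phi(Z;\eta,\mu)$ exists and is nonzero whenever $\eta\ne\eta_0$. If the outcome models are correct, with true value $\mu_0$, then $E\,\partial_\eta\phi(Z;\eta,\mu)$ exists and is nonzero whenever $\mu\ne\mu_0$.

This is a weak form of the separation condition (c) in Section S1.1 of Du et al. (2024), read with the strict inequality that their proof uses. We do not need their conditions on uniform convergence or on differentiation under the integral.

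### 2.4 Penalization

The penalized estimating function has components
$$
\overline U^p_j(\omega)=\overline U_j(\omega)+q_j(|\omega_j|)\,{\rm sgn}(\omega_j),\qquad j=1,\dots,4d,
$$
where the last term is zero at $\omega_j=0$. For the SCAD penalty,
$$
q_j(u)=\min\Big\{\lambda,\ \frac{(a\lambda-u)_+}{a-1}\Big\},\qquad a>2,
$$
with $\lambda=\lambda_\eta$ in the first block and $\lambda=\lambda_\mu$ in the second. We use only that $q_j$ is nonnegative, continuous and nonincreasing on $(0,\infty)$. It may depend on the data, so the adaptive LASSO is also allowed.

We call $\omega$ a *solution* if, for every $j$,
$$
\overline U^p_j(\omega)=0\ \text{ when }\omega_j\neq0,\qquad |\overline U_j(\omega)|\le q_j(0+)\ \text{ when }\omega_j=0. \tag{2}
$$
This is the zero-crossing condition of Du et al. (2024). They require $\overline U^p_j(\omega+\epsilon e_j)\,\overline U^p_j(\omega-\epsilon e_j)$ to have a nonpositive upper limit as $\epsilon\downarrow0$, where $e_j$ is the $j$th unit vector. By continuity, that limit is $\overline U^p_j(\omega)^2$ in the first case and $\overline U_j(\omega)^2-q_j(0+)^2$ in the second.

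## 3 Asymptotic properties

### 3.1 Asymptotic properties of the penalized estimating equation

Let $\omega^*=(\eta^*,\mu^*)$ be the limiting nuisance parameter. Du et al. (2024) define it as the limit of the unpenalized estimator, but we need to know only that it satisfies the next assumption. Put
$$
S=\{j:\omega^*_j\neq0\},\qquad \mathcal B(M)=\{\omega:\|\omega-\omega^*\|\le Mn^{-1/2}\}.
$$

**Assumption 3.**

(a) We have $\overline U(\omega^*)=O_p(n^{-1/2})$. There is a matrix $\Omega$, with $\Omega_{SS}$ invertible, such that for every $M>0$,
$$
\sup_{\omega\in\mathcal B(M)}\|\overline U(\omega)-\overline U(\omega^*)-\Omega(\omega-\omega^*)\|=o_p(n^{-1/2}).
$$

(b) For $j\in S$ and every $u>0$, $\sqrt n\,q_j(u)\to0$.

(c) For $j\notin S$ and every $M>0$, $\sqrt n\,q_j(Mn^{-1/2})\to\infty$.

These conditions follow from Assumption 3 of Du et al. (2024). For SCAD, (b) and (c) hold when both tuning parameters satisfy $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

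The quantities in (a) and (c) are monotone in $M$. Both statements therefore remain true for a random $M=O_p(1)$, which lies below a suitable constant with probability as close to one as we wish. For any such $M$, part (a) and the triangle inequality give the bound on which the proof rests:
$$
\boxed{\ \sup_{\omega\in\mathcal B(M)}\|\overline U(\omega)\|=O_p(n^{-1/2}).\ } \tag{3}
$$

**Theorem 1.** *Under Assumption 3, there is a sequence $\hat\omega^p=\omega^*+O_p(n^{-1/2})$ that satisfies (2) with probability tending to one. For every such sequence, $P(\hat\omega^p_{S^c}=0)\to1$, and both $\overline U(\hat\omega^p)$ and $\overline U^p(\hat\omega^p)$ are $O_p(n^{-1/2})$.*

The proof is in Section S1 of the supplementary materials. As in the argument of Du et al. (2024), the penalized estimator means a root-$n$-consistent solution. If (2) has only one solution, Theorem 1 shows that it has this property.

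### 3.2 Asymptotic properties of the DR estimator

In this subsection, $w_t$, $g_t$, $\Delta$, $R$ and $\phi$ are evaluated at $\omega^*$. Write
$$
\phi-\theta_0=\xi_1+\xi_2,\qquad \xi_1=(I_Ad_A-1)\Delta,\qquad \xi_2=R+\Delta-\theta_0 .
$$
Given $X$, the variable $I_Ad_A$ has mean $1$ and variance $d_A-1$. The two variance components of Du et al. (2024) are thus
$$
V_1=\frac nN E\{(d_A-1)\Delta^2\}=\frac nN E\xi_1^2,\qquad V_2=\frac nN E\xi_2^2 .
$$
We take them to be finite, as their theorem presupposes. Suppose that Assumptions 1–3 hold and that either the weighting models or the outcome models are correct. Let $\hat\omega=\omega^*+O_p(n^{-1/2})$. The following three steps prove the main theorem.

*Step 1: the nuisance error.* Take $M=1+\sqrt n\|\hat\omega-\omega^*\|$. The segment from $\omega^*$ to $\hat\omega$ lies in $\mathcal B(M)$. By the mean value theorem, (1) and (3),
$$
|\hat\theta_{\rm DR}(\hat\omega)-\hat\theta_{\rm DR}(\omega^*)|\le\|\hat\omega-\omega^*\|\sup_{\mathcal B(M)}\|\overline U\|=O_p(n^{-1}). \tag{4}
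$$

*Step 2: the mean.* The sample average $\overline U(\omega^*)$ tends to zero. By the law of large numbers and Assumption 2, this forces $\eta^*=\eta_0$ if the weighting models are correct, and $\mu^*=\mu_0$ if the outcome models are correct. So $w_t=p_t$ for both $t$, or $g_t=m_t$ for both $t$. In either case,
$$
E(R\mid X)=\frac{p_1}{w_1}(m_1-g_1)-\frac{p_0}{w_0}(m_0-g_0)=m_1-m_0-\Delta. \tag{5}
$$
Hence $E(\phi\mid X)=m_1-m_0$ and $E\phi=\theta_0$.

*Step 3: the limit.* Now $\hat\theta_{\rm DR}(\omega^*)-\theta_0$ is an average of $N$ independent copies of the centered, square-integrable variable $\xi_1+\xi_2$. By the central limit theorem and (4), $\sqrt n\{\hat\theta_{\rm DR}(\hat\omega)-\theta_0\}$ has a centered normal limit with variance
$$
fE(\xi_1+\xi_2)^2=\lim(V_1+V_2)+2fE(\xi_1\xi_2).
$$
The variance derivation of Du et al. (2024, Section S2.1) uses the sampling condition
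$$
E(I_Ad_A\mid X,I_B,T,Y)=1. \tag{6}
$$
Under (6), conditioning on $(X,I_B,T,Y)$ gives $E(\xi_1\xi_2)=0$. If instead the samples are disjoint, then $I_AR=0$. In that case $E(\xi_1\xi_2\mid X)=-\Delta\,E(R\mid X)$, which is given by (5). We have proved the following result.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $V_1$ and $V_2$ are finite, and that either $\pi_B,\pi_T$ or $g_1,g_0$ are correctly specified. For every $\hat\omega=\omega^*+O_p(n^{-1/2})$, and in particular for the penalized estimator $\hat\omega^p$,*
$$
\sqrt n\,\{\hat\theta_{\rm DR}(\hat\omega)-\theta_0\}\xrightarrow{d}N(0,V),\qquad V=f\,{\rm Var}(\phi).
$$

*(a) Under (6), $V=\lim(V_1+V_2)$.*

*(b) If $I_AI_B=0$, then*
$$
V=\lim(V_1+V_2)-2fE\{\Delta(m_1-m_0-\Delta)\}.
$$
*The last term vanishes when the outcome models are correct.*

Part (a) is Theorem 3 of Du et al. (2024).

**Remark 1.** Condition (6) says that, given $X$, selection into $A$ is independent of $(I_B,T,Y)$. It cannot hold for disjoint samples, because its left side is then zero on $\{I_B=1\}$. This is why we state the two cases separately. Du et al. (2026) estimate the variance by the sample variance of the fitted values of $\phi$, which includes the cross term automatically.

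## 4 Analysis of an example with disjoint samples

This section is not needed for the proof. It shows that the extra term in Theorem 2(b) can be nonzero.

Let $X=(1,x)^\top$ with $x$ uniform on $\{-1,0,1\}$, and define $b$ and $r$ as follows.

| $x$ | $-1$ | $0$ | $1$ |
|---|---|---|---|
| $b(x)$ | $1/3$ | $1/2$ | $2/3$ |
| $r(x)$ | $3$ | $-8$ | $6$ |

Given $x$, a unit enters $A$ with probability $1/4$, enters $B$ with probability $b(x)$, and never enters both. Treatment is an independent fair coin, and $Y(1)=-Y(0)=1+r(x)$. We use logistic weighting models, which are correct, and linear outcome models, which are not. The penalty is SCAD with $\lambda_\eta=\lambda_\mu=n^{-1/4}$. Section S2 verifies the assumptions with
$$
\alpha^*=(0,\log2)^\top,\qquad \tau^*=0,\qquad \beta^*=-\gamma^*=(1,0)^\top. \tag{7}
$$

Here $f=3/4$, $\Delta=2$, $m_1-m_0-\Delta=2r$ and $Er=1/3$. Theorem 2(b) gives
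$$
V=\lim(V_1+V_2)-2 .
$$
Replacing $r$ by $-r$ changes the correction to $+2$. For disjoint samples, the uncorrected formula can therefore err in either direction.

## 5 Conclusion

We have proved asymptotic normality of the penalized bias-reduced DR estimator from a uniform bound on its gradient. The penalty matters only in showing that a solution lies within $O_p(n^{-1/2})$ of $\omega^*$. After that, neither sparsity nor the equation itself plays a role, and the limit is that of an ordinary sample mean.

Like the theorem it proves, the argument concerns a fixed dimension and a root-$n$-consistent solution. It does not determine which solution a numerical algorithm finds when there are several, and it does not address the growing-dimension setting of Du et al. (2026).

# Supplementary materials

## S1 Proof of Theorem 1

Assertions about random quantities in this proof hold with probability tending to one.

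*Coordinates outside $S$.* Let $M=O_p(1)$ be positive and let $j\notin S$. By (3) and Assumption 3(c),
$$
\sup_{\mathcal B(M)}|\overline U_j|<q_j(Mn^{-1/2})\le q_j(u)\qquad\text{for }0<u\le Mn^{-1/2}.
$$
So a point of $\mathcal B(M)$ satisfies the $j$th condition in (2) if and only if $\omega_j=0$. In particular, every root-$n$-consistent solution vanishes outside $S$. At a solution, each component of $\overline U^p$ is either zero or the corresponding component of $\overline U$, so (3) also gives the two stated bounds.

*Coordinates in $S$.* It remains to find a point of some $\mathcal B(M)$ that has support $S$ and satisfies $\overline U^p_S=0$. If $S$ is empty, take $\omega^*$. Otherwise put
$$
v=-\Omega_{SS}^{-1}\overline U_S(\omega^*),\qquad M=1+\sqrt n\|v\|=O_p(1).
$$
Regard $h\in\mathbb R^S$ as a vector in $\mathbb R^{4d}$ that is zero outside $S$. On the ball $\|h\|\le Mn^{-1/2}=\|v\|+n^{-1/2}$, define
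$$
\Psi(h)=h-\Omega_{SS}^{-1}\,\overline U^p_S(\omega^*+h).
$$
Throughout this ball, $|\omega_j^*+h_j|\ge|\omega_j^*|/2>0$ for $j\in S$. Hence $\Psi$ is continuous, and by Assumption 3(b) the $j$th penalty term has absolute value at most $q_j(|\omega_j^*|/2)=o_p(n^{-1/2})$. Assumption 3(a) now gives
$$
\sup_h\|\Psi(h)-v\|=o_p(n^{-1/2}).
$$
Thus $\Psi$ maps the ball into itself, and Brouwer's theorem provides a fixed point $\hat h$. Then $\hat\omega^p=\omega^*+\hat h$ is the required point. To make the choice measurable, take the lexicographically smallest fixed point, and set $\hat h=0$ on the exceptional event. $\square$

**Remark 2.** Brouwer's theorem serves only to make the solution exact, as the zero-crossing definition demands. The point constructed by Du et al. (2024) is $\omega^*+v$. By the last display, it satisfies the equations in $S$ up to $o_p(n^{-1/2})$, though it need not satisfy them exactly. Theorem 2 applies to that point directly, with no fixed point theorem.

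## S2 Verification of the example

Assumption 1 holds by construction. The weighting models are correct, with $\eta_0=\eta^*$ as in (7), and $p_1=p_0=b/2$.

*Assumption 2.* For every $\omega$,
$$
E\,\partial_\beta\phi=E\{(1-p_1/w_1)X\},\qquad E\,\partial_\gamma\phi=-E\{(1-p_0/w_0)X\}.
$$
Both vanish at $\eta_0$. Conversely, suppose that both vanish. Then each ratio $p_t/w_t$ has mean one and takes equal values at $x=\pm1$. So $w_1/w_0=\exp(X^\top\tau)$ is constant, and comparing the two means gives $\tau=0$. The first equation then yields
$$
E\{(1-b/\pi_B)\,X^\top(\alpha-\alpha^*)\}=0 .
$$
The two factors have the same sign and vanish together. Hence $X^\top(\alpha-\alpha^*)=0$ at all three values of $x$, and $\alpha=\alpha^*$.

*Assumption 3.* At (7), the residuals in the two arms are $r$ and $-r$. Therefore
$$
E\,\partial_\tau\phi=E\{(-r/2+r/2)X\}=0,\qquad E\,\partial_\alpha\phi=-2E\{(1-b)rX\}=0,
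$$
where the last equality holds because $(1-b)r$ takes the values $2,-4,2$. Thus $E\overline U(\omega^*)=0$.

Since $Z$ takes finitely many values and the models are smooth, $\sqrt n\,\overline U(\omega^*)$ is asymptotically normal, and the expansion in Assumption 3(a) holds with $\Omega$ the Jacobian of $E\overline U$ at $\omega^*$. In terms of the positive definite matrices $K=E\{(1-b)XX^\top\}$ and $L=E(XX^\top)/2$,
$$
\Omega=\begin{pmatrix}H&0\\ *&H^\top\end{pmatrix},\qquad H=\begin{pmatrix}K&L\\-K&L\end{pmatrix}.
$$
Here $S=\{2,5,7\}$ and $\det\Omega_{SS}=2K_{22}K_{11}L_{11}>0$. Also $\det H=\det K\det(2L)>0$, so the full matrix $\Omega$ is invertible, as Du et al. (2024) additionally assume. Parts (b) and (c) hold because $\lambda=n^{-1/4}$.
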